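# How Many Monte Carlo Draws Replace Closed-Form Propensities in Heavy-Tailed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline evaluation of the uniform policy from $T$ rounds of a $K$-armed bandit. Reward laws may vary over time and have a bounded $p$-th moment, $p\in(1,2]$. Logging propensities are at least $d$ and are accessible only through simulated actions. With $M$ draws per round, the bound of Park, Cho and Lee (2026) has a Monte Carlo term of order $M^{-1/2}$. We determine how far this can be improved. For fixed $K,d$ and $M\sim c\log T$, the minimax $\ell_1$ loss is $T^{-\min\{1-1/p,\,\Psi(c)\}+o(1)}$, where $\Psi$ is concave and does not depend on $p$. Simulation therefore matches the exponent of exact propensities at a sharp threshold $M=c_p\log T$. We compute $c_p$ in closed form when $p$ is close enough to $1$, and in the limit $d\to0$ for all $p\le1.86$. If draws can be allocated sequentially, with expected total $B$, the minimax loss is of order $\min\{1,(KdT)^{-(1-1/p)}+(dB)^{-1/2}\}$ whenever $1/T\le Kd\le1/8$.

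## 1 INTRODUCTION

Inverse propensity weighting (IPW) divides each logged reward by the probability of the logged action. Many randomized bandit algorithms are easy to simulate but have no formula for this probability. Park, Cho and Lee (2026) designed heavy Boltzmann exploration to supply such a formula under heavy tails. Their case for it rests on their Theorem 3, which bounds the $\ell_1$ loss of IPW with $M$ Monte Carlo (MC) draws per round by

$$\frac{c_1\nu^{1/p}}{KdT^{1-1/p}}+\frac{c_2\nu^{1/p}}{Kd^2\sqrt M}. \tag{1}$$

Here $\nu$ bounds the $p$-th moment and $d$ is a floor on the propensities. The second term falls below the first only when $M$ is polynomial in $T$.

An upper bound for one estimator cannot show what closed-form propensities are worth. That requires a lower bound for all estimators and an estimator that meets it. We provide both, allowing reward laws to vary over time.

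- **Exact exponent.** For all fixed $K,d,p$, we characterize the minimax exponent and prove a sharp threshold $M=c_p\log T$ (Theorem 2). For estimators that are sums over rounds, the result also holds with stationary rewards (Proposition 4).
- **Explicit thresholds.** We compute $c_p$ for sufficiently heavy tails, and as $d\to0$ for $p\le1.86$ (Theorem 3). At $p=1.4$ the latter threshold is about $0.022\log T/d$, one thirteenth of what the usual bias correction needs.
- **Reward-dependent weights.** The optimal estimator uses fewer draws for larger rewards. For $p<2$, small $d$ and a range of $M$, weights that ignore the reward have a strictly worse exponent (Proposition 5).
- **Sequential simulation.** For $1/T\le Kd\le1/8$, we find the minimax loss under a total simulation budget, up to absolute constants (Theorem 6). For fixed $K,d$ and $p<2$, a vanishing number of draws per round attains the rate of exact propensities.

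## 2 PRELIMINARIES

Let $K\ge2$, $p\in(1,2]$ and $1/q:=1-1/p$. Before round $t$, a distribution $\pi_t$ on $[K]$ and reward laws $\mathcal D_{t,i}$ with means $\mu_{t,i}$ are chosen, possibly as functions of the history. Then $I_t\sim\pi_t$ and $r_t\sim\mathcal D_{t,I_t}$ are logged.

**Assumption 1.** *For all $t,i$, we have $\int|r|^p\,d\mathcal D_{t,i}\le\nu$ and $\pi_t(i)\ge d$, where $0<d<1/K$.*

Every propensity thus lies in $J:=[d,D]$, where $D:=1-(K-1)d$. The target is the value of the uniform policy,
$$V:=\frac1{TK}\sum_{t,i}\mu_{t,i}.$$

The evaluator knows $K,d,p,\nu$ and sees the log. Its only other access to $\pi_t$ is through *draws*, which are fresh independent actions from $\pi_t$ that carry no reward. We consider two minimax risks $\inf_{\hat V}\sup\mathbb E|\hat V-V|$:

- $R_M$ allows $M$ draws in each round.
- $R^{\rm seq}_B$ allows the evaluator to choose each next round to simulate adaptively, using at most $B$ draws in expectation on every instance.

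An instance is *stationary* if its reward laws are fixed, as in Park et al. It is *time-invariant* if $\pi_t$ is fixed too. All risks scale as $\nu^{1/p}$, so the proofs take $\nu=1$.

## 3 RELATED WORK

We review (i) simulated propensities and (ii) estimation of functionals of mixtures.

**Simulated Propensities.** Suppose an action of probability $x$ appears $N$ times in $M$ draws. Fattorini (2006) uses the add-one weight $(M+1)/(N+1)$, whose relative bias is $(1-x)^{M+1}$. Geometric resampling (Neu and Bartók, 2016) uses the waiting time for the action. It is unbiased at a mean cost of $K$ draws per round, and has relative bias $(1-x)^M$ when capped at $M$. The sufficiency of logarithmic $M$ is therefore implicit in these works. Our contributions are the lower bounds, the optimal exponent and threshold, and the optimal sequential budget.

Table 1: Draws needed for the exponent $1/q$ of exact propensities. Entries for earlier methods are what their bounds imply in our setting.

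| Method | Draws | Matching lower bound |
|---|---|---|
| Plug-in IPW (Park et al., 2026) | $O(T^{2/q}/d^2)$ per round | × |
| Add-one weights; capped resampling | $\log T/(q\log\frac1{1-d})$ per round | × |
| **Theorem 2** | $c_p\log T$ per round | ✓ |
| Uncapped resampling | $KT$ in total | × |
| **Theorem 6** | $\Theta((KdT)^{2/q}/d)$ in total | ✓ |

**Functionals of Mixtures.** Wu and Yang (2019) estimate support size by Chebyshev approximation and find the exponent of the risk up to a constant factor. Their problem of trading bias against coefficient size is the Poisson counterpart of Definition 1. Ma et al. (2021) bring that method to offline evaluation with bounded stationary rewards and a known propensity floor, without a simulator. Our Lemma 7 follows the duality argument of Polyanskiy and Wu (2019). Three-lines arguments for mixture problems appear there and in Polyanskiy, Suresh and Wu (2017).

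## 4 PROPOSED METHOD

### 4.1 Algorithm

Under $\mathbb E_x$, let $Z\in\{0,1\}^m$ have i.i.d. Bernoulli$(x)$ coordinates. A *block* is a function $a:\{0,1\}^m\to\mathbb R$ with $a(0,\dots,0)=1$. Its mean $F(x):=\mathbb E_xa(Z)$ is a polynomial of degree at most $m$ with $F(0)=1$.

Hence $(1-F(x))/x$ is also a polynomial. Replacing each $x^j$ in it by $Z_1\cdots Z_j$ gives a weight $v(Z)$ with $x\,\mathbb E_xv=1-F(x)$. A good block has a small mean and a moderate second moment.

**Definition 1 (Simulation exponent).** *For an integer $m\ge0$ and reals $\ell\ge0$, $c>0$, let*
$$\varepsilon(m,\ell):=\inf_{a}\ \sup_{x\in J}\ \max\Big\{|\mathbb E_xa|,\ e^{-\ell}\sqrt{\mathbb E_xa^2}\Big\},\qquad \Psi(c):=\sup_{u>0}\frac{-\log\varepsilon(\lfloor cu\rfloor,u/2)}u,$$
*where $a$ ranges over blocks on $m$ bits.*

The infimum is a finite-dimensional convex program. The function $\Psi$ depends only on $K$ and $d$.

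**Algorithm 1: Reward-dependent weighting**

*Require:* a block $a$ on $m$ bits, its weight $v$, and $u>0$. Set $L=\lfloor(\log T)/u\rfloor$.

For $t=1,\dots,T$:

1. Set $j_t=\min\{L,\lfloor\max(0,\log|r_t|^p)/u\rfloor\}$ and $k=L-j_t$.
2. Take $k$ groups of $m$ draws from $\pi_t$. Let $Z^{(i)}\in\{0,1\}^m$ mark the draws in group $i$ that equal $I_t$.
3. Set $w_t=\sum_{i=1}^kv(Z^{(i)})\prod_{i'<i}a(Z^{(i')})$.

Return $\hat V=(TK)^{-1}\sum_tw_tr_t$.

Each extra group reduces the bias geometrically but may increase the variance geometrically. Large rewards contribute little to the mean and much to the variance, so they receive fewer groups.

### 4.2 Main Results

**Theorem 2 (Exact exponent).** *Fix $K,d,p,\nu$. The function $\Psi$ is a concave increasing bijection of $(0,\infty)$. If $T\to\infty$ and $M/\log T\to c\in(0,\infty)$, then*
$$R_M=T^{-\min\{1/q,\ \Psi(c)\}+o(1)}. \tag{2}$$
*Let $c_p:=\Psi^{-1}(1/q)$. If $c<c_p$, then $R_M$ exceeds $T^{-1/q}$ by a positive power of $T$. If $c>c_p$ and $p<2$, then $R_M=\Theta(T^{-1/q})$.*

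The proof is in Appendix B. The rate $T^{-1/q}$ cannot be improved even with exact propensities (Lemma 12). As in (1), the loss has a time term and an MC term. The MC term $T^{-\Psi(c)}$ is the same for every tail index and is already present for bounded rewards.

To evaluate $\Psi$, define
$$\gamma:=\operatorname{arccosh}\frac{D+d}{D-d},\qquad \gamma':=\operatorname{arccosh}\frac{\sqrt2}{D-d},\qquad s_0:=\frac{\pi^2}{\pi^2+4},$$
$$\Phi(s):=\frac2\pi\Big(\arcsin\sqrt s+\sqrt{s(1-s)}\Big),\qquad 0\le s\le1.$$
The function $\Phi$ is increasing and strictly concave, with $\Phi(0)=0$, $\Phi(s_0)=0.927\ldots$ and $\Phi(1)=1$.

**Theorem 3 (Explicit thresholds).**

*(a) For all $c$ we have $\Psi(c)\le\gamma c$, with equality if $c\le1/(2\gamma')$. Hence $c_p=1/(q\gamma)$ whenever $1/q\le\gamma/(2\gamma')$.*

*(b) Fix $K$. For $s\in(0,1]$,*
$$\liminf_{d\to0}\Psi\Big(\frac s{\pi^2d}\Big)\ge\frac{\Phi(s)}2 .$$
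*For $s\le s_0$, the limit exists and equals $\Phi(s)/2$. Hence, for $1<p\le1.86$,*
$$\lim_{d\to0}d\,c_p=\frac{\Phi^{-1}(2/q)}{\pi^2}. \tag{3}$$

The proof is in Appendix C. The experiments of Park et al. use $p=1.4$ and $p=1.8$. For these, (3) gives $0.0220$ and $0.0634$, against $0.286$ and $0.444$ for add-one weights. As $p\to1$, the constant in (3) is asymptotic to $1/(4q^2)$, against $1/q$.

With stationary rewards, averaging the first $\lfloor dT/2\rfloor$ rewards of each arm attains $O(T^{-1/q})$ without any propensities. A lower bound in that model must therefore restrict the estimator. Call $\hat V$ *additive* if it sums, over rounds, one function of the round's action, reward and draws. Plug-in IPW, its clipped and truncated versions, and Algorithm 1 are all additive.

**Proposition 4 (Stationary rewards).** *Theorem 2 also holds for the minimax risk of additive estimators over stationary instances.*

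Call $\hat V$ *reward-blind* if it equals $(TK)^{-1}\sum_tw(I_t,\text{draws}_t)\,r_t$ for some function $w$, which may depend on $T$.

**Proposition 5 (Weights must depend on the reward).** *Fix $K$, $p<2$, $0<s\le2s_0/q$ and $\delta>0$. Let $d$ be sufficiently small and $M/\log T\to s/(\pi^2d)$. For large $T$, every reward-blind estimator has risk at least $T^{-\Phi(qs/2)/q-\delta}$ on some time-invariant instance.*

Both propositions are proved in Appendix D. Strict concavity gives $\Phi(qs/2)/q<\min\{1/q,\Phi(s)/2\}$, so these estimators lose a power of $T$ relative to (2).

**Theorem 6 (Sequential simulation).** *If $1/T\le Kd\le1/8$ and $B>0$, then, up to absolute constants,*
$$R_B^{\rm seq}\asymp\nu^{1/p}\min\Big\{1,\ (KdT)^{-1/q}+(dB)^{-1/2}\Big\}.$$

The proof is in Appendix E. For large $KdT$, the rate of exact propensities thus costs order $K(KdT)^{1-2/p}$ draws per round on average. At $p=2$, geometric resampling has optimal cost. For $p<2$, it is improved by a polynomial factor.

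## 5 RISK ANALYSIS

The lower bounds for fixed $M$ rest on two tools. The first shows that Definition 1 constrains every estimator.

**Lemma 7 (Duality).** *For $\nu=1$ and all $M,T$,*
$$R_M\ge\frac{\varepsilon(M+1,\frac12\log T)-6T^{-1/2}}{8K}.$$

The second shows that no block can beat $\Phi$.

**Lemma 8 (Strip bound).** *Fix $K$ and $\lambda,\ell,\delta>0$ with $s:=\pi^2\lambda/(2\ell)\le s_0$. For all sufficiently small $d$, every $m\ge1$ and every block $a$ on $m$ bits,*
$$\sup_{x\in J}\max\{|\mathbb E_xa|,\ e^{-\ell u}\mathbb E_x|a|\}\ge e^{-u(\ell\Phi(s)+\delta)},\qquad u:=\frac m\lambda\log\frac1{1-d}.$$

### 5.1 Proof Sketch of Theorem 2

Blocks on disjoint draws can be multiplied, so $\varepsilon$ is submultiplicative and $\Psi$ is concave. In Algorithm 1, rewards with $|r|^p\approx T^\theta$ use a fraction $1-\theta$ of the draws. When $\Psi(c)\le1/2$, they contribute an error of about
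$$T^{-\theta/q-(1-\theta)\Psi(c)}.$$
The exponent is affine in $\theta$, so one of the endpoints dominates. The endpoint $\theta=1$ is unavoidable even with exact propensities. The endpoint $\theta=0$ is unavoidable by Lemma 7.

## 6 CONCLUSION

Under a fixed propensity floor, closed-form propensities are worth $c_p\log T$ draws per round, and heavier tails lower $c_p$. With sequential simulation and $p<2$, they are worth $o(1)$ draws per round. Theorem 2 characterizes $c_p$ in every case, but our closed forms are partial. In particular, we have not identified $\lim_{d\to0}d\,c_p$ for $p$ near $2$.

# Supplementary Materials

## A Auxiliary Lemmas

The first three lemmas are standard.

**Lemma 9 (Le Cam's method).** *Suppose two priors on instances give data laws $P_\pm$ and satisfy $\mathbb E_\pm|V-v_\pm|\le\eta$ for some numbers $v_\pm$. Then every estimator has worst-case risk at least*
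$$\tfrac12|v_+-v_-|\,(1-\mathrm{TV}(P_+,P_-))-\eta.$$

**Lemma 10 (von Bahr and Esseen, 1965).** *Martingale differences $X_t$ satisfy $\mathbb E|\sum_tX_t|^p\le2\sum_t\mathbb E|X_t|^p$ for $p\in[1,2]$.*

**Lemma 11 (Hirschman; see Stein and Weiss, 1971, Chapter V).** *Let $W$ be analytic on $0\le\operatorname{Re}\zeta\le1$, with $\log|W(\zeta)|\le C(1+|\zeta|^2)$. For $\alpha\in(0,1)$,*
$$\log|W(\alpha)|\le\int\log|W|\,d\omega_\alpha.$$
*Here $\omega_\alpha$ is the probability measure on the two boundary lines with densities $\sin(\pi\alpha)/(2\cosh\pi t\mp2\cos\pi\alpha)$ in $t=\operatorname{Im}\zeta$.*

**Lemma 12 (Exact propensities).** *Let $n:=KdT\ge1$. Even with known propensities, every estimator has risk at least $n^{-1/q}/12$ on some time-invariant instance.*

*Proof.* Give each arm $i<K$ propensity $d$, and let arm $K$ pay $0$. In one instance the arms $i<K$ pay $0$. In the other they pay $(2n)^{1/p}$ with probability $1/(2n)$ and $0$ otherwise. The logs are within total variation $1/2$, and the values differ by at least $(2n)^{-1/q}/2$. Apply Lemma 9. □

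## B Proof of Theorem 2

**Step 1: Properties of $\Psi$.** The function $\varepsilon$ is nonincreasing in both arguments. Multiplying blocks on disjoint coordinates multiplies their means and their second moments, so
$$\varepsilon(m+m',\ell+\ell')\le\varepsilon(m,\ell)\,\varepsilon(m',\ell'). \tag{4}$$

The block $\mathbf 1\{Z=0\}$ gives $\varepsilon(m,\ell)\le(1-d)^{m/2}$. By Chebyshev's extremal theorem, a polynomial of degree at most $m$ with $F(0)=1$ has $\sup_J|F|\ge1/\cosh(m\gamma)$. Thus
$$1/\cosh(m\gamma)\le\varepsilon(m,\ell)\le(1-d)^{m/2}. \tag{5}$$

By (4), $u\mapsto-\log\varepsilon(\lfloor cu\rfloor,u/2)$ is superadditive. It is also nonnegative, so Fekete's lemma shows that the supremum in Definition 1 is the limit as $u\to\infty$.

Applying (4) to $(\lfloor c\theta u\rfloor,\theta u/2)$ and $(\lfloor c'(1-\theta)u\rfloor,(1-\theta)u/2)$ proves concavity. By (5),
$$\tfrac c2\log\tfrac1{1-d}\le\Psi(c)\le\gamma c.$$
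So $\Psi$ is a continuous increasing bijection of $(0,\infty)$.

**Step 2: Upper bound.** Fix $0<\beta<\min\{\Psi(c),1/2\}$, and choose $c'<c$ with $\Psi(c')>\beta$. There are $u>0$ and a block on $m=\lfloor c'u\rfloor$ bits such that
$$|F(x)|\le e^{-\beta u},\qquad\sqrt{\mathbb E_xa^2}\le e^{(1/2-\beta)u}\qquad(x\in J).$$
Algorithm 1 with this block uses at most $Lm\le c'\log T\le M$ draws per round for large $T$. Constants $C$ below do not depend on $T$.

For a weight $w$ built from $k$ groups, independence and Minkowski's inequality give
$$x\,\mathbb E_xw=1-F(x)^k,\qquad\sqrt{\mathbb E_xw^2}\le Ck\,e^{(1/2-\beta)uk}.$$

Let $S_j$ be the set of rewards to which the algorithm assigns $j_t=j$, and put $k=L-j$. Under every admissible reward law,
$$\mathbb E|r|\mathbf 1_{S_j}\le e^{-ju/q}\quad(j\le L),\qquad \mathbb Er^2\mathbf 1_{S_j}\le e^{(j+1)u(1-2/q)}\quad(j<L).$$

Split $\hat V$ and $V$ according to the sets $S_j$. Given the past, $w_tr_t\mathbf 1_{S_j}(r_t)$ has mean
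$$\sum_i\big(1-F(\pi_t(i))^k\big)\int_{S_j}r\,d\mathcal D_{t,i}.$$
The predictable part of the $j$-th error is therefore at most $e^{-ju/q-\beta uk}$.

The martingale part vanishes for $j=L$, where $w_t=0$. For $j<L$, its $L^2$ norm is at most
$$CT^{-1/2}\,k\,e^{(1/2-\beta)uk}e^{ju(1/2-1/q)}\le Ck\,e^{-ju/q-\beta uk},$$
because $e^{(j+k)u}\le T$. Summing over $j$ and using $e^{Lu}\ge e^{-u}T$,
$$\mathbb E|\hat V-V|\le CT^{-1/q}\sum_{k=0}^L(k+1)e^{(1/q-\beta)uk}.$$

This is at most $T^{-\min\{1/q,\beta\}+o(1)}$. Letting $\beta$ increase proves the upper bound in (2). If $p<2$ and $c>c_p$, we may take $\beta>1/q$, and the sum is bounded.

**Step 3: Proof of Lemma 7.** Put $m=M+1$, $\tau=T^{-1/2}$ and $\varepsilon=\varepsilon(m,\frac12\log T)$. Let $\mathcal C$ be the set of pairs $(\rho,\sigma)$ in which $\rho$ is a probability measure on $J$ and $\sigma$ is a signed measure with $-\rho\le\sigma\le\rho$. This set is convex and weak-* compact. Write $\rho_k$ and $\sigma_k$ for the integrals of $\binom mkx^k(1-x)^{m-k}$ against $\rho$ and $\sigma$.

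For $a\in\mathbb R^{m+1}$ with $a_0=1$, define
$$H(a;\rho,\sigma):=\sum_ka_k\sigma_k+\tau\Big(\sum_ka_k^2\rho_k\Big)^{1/2}.$$
Each such $a$ defines a block $a_{Z_1+\dots+Z_m}$. Taking $\rho=\delta_x$ and $\sigma=\pm\delta_x$ shows that $\sup_{\mathcal C}H\ge\varepsilon$ for every $a$.

The function $H$ is continuous, convex in $a$ and concave in $(\rho,\sigma)$. By the minimax theorem, a single pair $(\rho,\sigma)$ satisfies $H\ge\varepsilon$ for all $a$. We use two choices of $a$:

- The choice $a=(1,0,\dots,0)$ gives $\sigma_0\ge\varepsilon-\tau$.
- The choice $a_k=-y\sigma_k/\rho_k$ for $k\ge1$, with $y\to\infty$, gives $\sum_{k\ge1}\sigma_k^2/\rho_k\le\tau^2$.

Cauchy–Schwarz then yields $\sigma(J)=\sum_k\sigma_k\ge\varepsilon-2\tau$.

Let $h=d\sigma/d\rho\in[-1,1]$. For $\theta\in\{-1,0,1\}$, define a prior by drawing $x_1,\dots,x_T$ independently from $\rho$. In round $t$, arm $1$ has propensity $x_t$ and pays $\pm1$ with mean $\theta h(x_t)/2$. Every other arm has propensity $(1-x_t)/(K-1)\ge d$ and pays $0$.

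Let $k$ count the occurrences of arm $1$ among the logged action and the $M$ draws of a round. Reveal the reward of arm $1$ whenever $k\ge1$, which can only help the evaluator. Given $k$, the order and labels of the actions are independent of $x_t$ and of that reward. The pair $(k,r)$ has probability $(\rho_k+\theta r\sigma_k/2)/2$ for $k\ge1$, and $k=0$ has probability $\rho_0$.

The $\chi^2$ divergence of one round under $\theta=\pm1$ from one round under $\theta=0$ is thus at most $\tau^2/4=1/(4T)$. Additivity of the Kullback–Leibler divergence, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_+,P_-)\le2\sqrt{1/8}<3/4$.

Finally, $V$ has mean $\theta\sigma(J)/(2K)$ and standard deviation at most $\tau/(2K)$. Lemma 9 gives $R_M\ge(\varepsilon-2\tau)/(8K)-\tau/(2K)$, which is Lemma 7.

**Step 4: Final combination.** Since $T^{-1/2}\le T^{-1/q}$, Lemmas 7 and 12 give, for large $T$,
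$$R_M\ge C^{-1}\Big(T^{-1/q}+\varepsilon\big(M+1,\tfrac12\log T\big)\Big).$$
For any $c''>c$ we eventually have $M+1\le\lfloor c''\log T\rfloor$. By Step 1, the second term is then at least $T^{-\Psi(c'')}$. Letting $c''\downarrow c$ completes the proof. □

## C Proof of Theorem 3

**Step 1: Part (a).** The inequality $\Psi(c)\le\gamma c$ follows from (5). Let $F(x)=\prod_{j\le m}(1-x/x_j)$ be the degree-$m$ Chebyshev polynomial of $J$, normalized by $F(0)=1$. It satisfies $\sup_J|F|=1/\cosh(m\gamma)$. The block $a=\prod_j(1-Z_j/x_j)$ has mean $F(x)$, and
$$\mathbb E_xa^2=\prod_j\Big(1-\frac{2x}{x_j}+\frac x{x_j^2}\Big)=|F(z)|^2,\qquad z:=x+\mathrm i\sqrt{x(1-x)}.$$

Since $d+D\le1$ and $x\le D$,
$$|z-d|^2+|z-D|^2=2x(1-d-D)+d^2+D^2\le2D-D^2\le1.$$
Hence $|z-d|+|z-D|\le\sqrt2=(D-d)\cosh\gamma'$. Inside this ellipse, the Chebyshev polynomial obeys $|F(z)|\le\cosh(m\gamma')/\cosh(m\gamma)$. Therefore $\varepsilon(m,\ell)=1/\cosh(m\gamma)$ whenever $\ell\ge m\gamma'$, which proves (a).

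**Step 2: Notation for part (b).** For $\lambda,\ell>0$ with $s=\pi^2\lambda/(2\ell)<1$, put
$$f(\zeta):=\ell\zeta+\pi\lambda\cot\frac{\pi\zeta}2,\qquad\alpha:=\frac2\pi\arcsin\sqrt s.$$
Direct calculation gives $f'(\alpha)=0$, $f''(\alpha)>0$ and $f(\alpha)=\ell\Phi(s)$. Also,
$$\operatorname{Re}f(\xi+\mathrm it)=\ell\xi+\frac{\pi\lambda\sin\pi\xi}{\cosh\pi t-\cos\pi\xi}. \tag{6}$$

**Step 3: Construction of a block.** Take $\ell=1/2$ and $0<\lambda<\lambda_0\le1/\pi^2$. For $u>0$, define
$$Q:=\int_{\operatorname{Re}\zeta=1}e^{uf(\zeta)+\zeta^2}d\zeta,\qquad a_k:=\frac1Q\int_{\operatorname{Re}\zeta=1}e^{uf(\zeta)+\zeta^2}\Big(1-\frac2\zeta\Big)^kd\zeta.$$

Move the contour of $Q$ to $\operatorname{Re}\zeta=\alpha$. On that line, (6) is strictly decreasing in $|t|$, and $\alpha$ is a nondegenerate saddle. Laplace's method gives $|Q|\asymp u^{-1/2}e^{uf(\alpha)}$ as $u\to\infty$.

The $a_k$ are real by conjugate symmetry, and $a_0=1$. On $\operatorname{Re}\zeta=1$ we have $|1-2/\zeta|=1$ and $\operatorname{Re}f=1/2$. Hence $|a_k|\le Ce^{u/2}/|Q|$.

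Next,
$$\sum_ke^{-y}\frac{y^k}{k!}a_k=\frac1Q\int_{\operatorname{Re}\zeta=1}e^{uf(\zeta)-2y/\zeta+\zeta^2}d\zeta. \tag{7}$$
For $y\ge\lambda u$ and $0<\operatorname{Re}\zeta\le1$, the integrand has modulus at most $|e^{u(f(\zeta)-2\lambda/\zeta)+\zeta^2}|$. The function $f(\zeta)-2\lambda/\zeta$ is analytic on the closed strip. Its real part is bounded there and vanishes on the imaginary axis. Moving the contour to $\operatorname{Re}\zeta=\xi$ and letting $\xi\downarrow0$ bounds (7) in modulus by $\sqrt\pi/|Q|$.

Let $m=\lfloor\lambda_0u/d\rfloor$, and let $N\sim\mathrm{Poi}(\lambda u/d)$ be independent of $Z$. Define the block
$$a(Z):=\mathbb E_N\,a_{Z_1+\dots+Z_{\min(N,m)}}.$$
Without the cap $m$, the count would be Poisson with mean $\lambda ux/d\ge\lambda u$. A Chernoff bound gives $\mathbb P(N>m)\le e^{-\kappa u/d}$, where $\kappa=\kappa(\lambda,\lambda_0)>0$. For $d\le2\kappa$ and $x\in J$, it follows that
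$$|\mathbb E_xa|\le C/|Q|,\qquad |a|\le Ce^{u/2}/|Q|.$$
Thus $\Psi(\lambda_0/d)\ge\Phi(\pi^2\lambda)/2$. Letting $d\to0$ and then $\lambda\uparrow\lambda_0$ proves the inequality in (b).

**Step 4: Proof of Lemma 8.** Assume $d\le1/2\le D$, and let $\varepsilon$ be the left side of the lemma. Throw $k$ balls independently and uniformly into $m$ cells. Let $\tilde a_k$ be the expectation of $a$ at the indicator vector of occupied cells, and set
$$G(z):=e^{-z}\sum_k\tilde a_kz^k/k!,\qquad\text{so that }G(0)=1.$$

With $\mathrm{Poi}(y)$ balls, the cells are occupied independently with probability $x(y)=1-e^{-y/m}$. Hence, for $y\ge0$ and complex $z$,
$$G(y)=\mathbb E_{x(y)}a,\qquad|G(z)|\le e^{|z|-\operatorname{Re}z}\,\mathbb E_{x(|z|)}|a|. \tag{8}$$
If $\lambda u\le y\le m\log2$, then $x(y)\in J$. For every $y$ we also have the crude bound
$$\mathbb E_{x(y)}|a|\le\max|a|\le2^m\mathbb E_{1/2}|a|\le2^me^{\ell u}\varepsilon. \tag{9}$$

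Define
$$z(\zeta):=-\tfrac12\zeta^2f'(\zeta),\qquad W(\zeta):=G(uz(\zeta))\,e^{-u(f(\zeta)+\zeta f'(\zeta))}.$$
The singularities at $0$ are removable, so $W$ is analytic on the closed strip. By (8) and (9), it meets the growth condition of Lemma 11. Since $z(\alpha)=0$, we have $W(\alpha)=e^{-u\ell\Phi(s)}$.

On the line $\zeta=\mathrm it$, the quantity $f+\zeta f'$ is imaginary, and
$$z=\frac{\ell t^2}2+\lambda\Big(\frac{\pi t/2}{\sinh(\pi t/2)}\Big)^2\ge\lambda.$$
This uses $(v/\sinh v)^2\ge\operatorname{sech}^2v\ge1-v^2$ and $s\le1$.

On the line $\zeta=1+\mathrm it$, the derivative $f'=\ell(1-s\operatorname{sech}^2(\pi t/2))$ is real. It is at least $\ell(1-s)\ge2\lambda$, because $s\le s_0$. Therefore
$$|z|=\tfrac12(1+t^2)f'\ge\lambda,\qquad|z|-\operatorname{Re}z=f',\qquad\operatorname{Re}(f+\zeta f')=\ell+f'.$$

On both lines, $|z|\le\ell(1+t^2)$. By (8), $|W|\le\varepsilon$ at every boundary point with $u\ell(1+t^2)\le m\log2$. At the remaining boundary points, (9) gives
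$$\log|W|\le\log\varepsilon+m\log2+\ell u\le\log\varepsilon+2u\ell(1+t^2).$$

These remaining points have $|t|\ge t_d$, where $t_d\to\infty$ as $d\to0$. The cutoff does not depend on $m$, since $m/u=\lambda/\log\frac1{1-d}$. Lemma 11 now gives
$$-u\ell\Phi(s)\le\log\varepsilon+Cu\int_{t_d}^\infty(1+t^2)e^{-\pi t}dt,$$
with $C=C(\lambda,\ell)$. For small $d$ the last term is at most $\delta u$, which proves Lemma 8.

**Step 5: Final combination.** Let $s\le s_0$. Apply Lemma 8 with $\ell=1/2$, $\lambda=s/\pi^2$ and $m=\lfloor\lambda u'/d\rfloor$. As $u'\to\infty$, the ratio $u/u'$ tends to $d^{-1}\log\frac1{1-d}>1$. For large $u'$, monotonicity and $\mathbb E_x|a|\le\sqrt{\mathbb E_xa^2}$ give
$$\varepsilon(m,u'/2)\ge\varepsilon(m,u/2)\ge e^{-u(\Phi(s)/2+\delta)}.$$
Thus $\Psi(\lambda/d)\le(\Phi(s)/2+\delta)\,d^{-1}\log\frac1{1-d}$. Let $d\to0$ and then $\delta\to0$ to obtain the limit in (b).

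If $p\le1.86$, then $2/q<0.925<\Phi(s_0)$. Equation (3) follows from the monotonicity of $\Psi$ and $\Phi$. □

## D Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Algorithm 1 is additive, so the upper bound carries over. The lower bound in Appendix B uses only instances whose sequence $(\pi_t,\mathcal D_{t,\cdot})$ is fixed in advance. It therefore suffices to prove the following claim: an additive estimator with risk at most $R$ on all time-invariant instances has risk at most $8R$ on every such sequence.

Write $\hat V=\sum_tX_t$, with independent summands. Repeating the parameters of round $t$ for all $T$ rounds gives a time-invariant instance. Hence $|T\,\mathbb EX_t-K^{-1}\sum_i\mu_{t,i}|\le R$ for every $t$, and so $|\mathbb E\hat V-V|\le R$.

Let $\phi_t(\omega)=|\mathbb Ee^{\mathrm i\omega X_t}|^2$. Then $\phi_t^T$ is the characteristic function of the difference of two independent estimates on the repeated instance. That difference has mean absolute value at most $2R$. Using $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos\omega Y)\,\omega^{-2}d\omega$ and $1-\cos y\le|y|$, we obtain
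$$\frac2\pi\int_0^\infty\frac{1-\phi_t^T}{\omega^2}d\omega\le2R,\qquad1-\phi_t(\omega)^T\le2R\omega.$$

For $\omega\le1/(4R)$ we have $\phi_t^T\ge1/2$, and therefore $1-\phi_t\le-\log\phi_t\le\frac2T(1-\phi_t^T)$. Let $\hat V'$ be an independent copy of $\hat V$. Since $1-\prod_t\phi_t\le\min\{1,\sum_t(1-\phi_t)\}$, splitting the integral at $1/(4R)$ gives
$$\mathbb E|\hat V-\mathbb E\hat V|\le\mathbb E|\hat V-\hat V'|\le4R+8R/\pi<7R.$$
Adding the bias proves the claim. □

**Proof of Proposition 5.** Give arm $1$ propensity $x\in J$. Give the other arms equal propensities and reward $0$. Let $Z\in\{0,1\}^{M+1}$ mark the occurrences of arm $1$, with $Z_1$ for the logged action. The function $a(Z):=1-Z_1\mathbb E[w\mid Z]$ does not depend on $x$ and is a block.

If arm $1$ always pays $1$, the absolute bias is $|\mathbb E_xa|/K$.

Suppose instead that arm $1$ pays $T^{1/p}$ with probability $1/T$ and $0$ otherwise, so that $V=T^{-1/q}/K$. Generate its rewards in advance for all rounds. With probability at least $1/e$, exactly one of them is nonzero. Hence
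$$\mathbb E|\hat V|\ge\frac{T^{-1/q}\,\mathbb E_x|1-a|}{eK},$$
and the risk is at least $T^{-1/q}(\mathbb E_x|a|/e-2)/K$.

Together with Lemma 12, these bounds show that the worst-case risk is at least a constant times
$$\sup_{x\in J}\max\{|\mathbb E_xa|,\ T^{-1/q}\mathbb E_x|a|\}.$$
Apply Lemma 8 with $\lambda=s/\pi^2$, $\ell=1/q$, $m=M+1$ and tolerance $\delta/2$. Here $u/\log T\to d^{-1}\log\frac1{1-d}$. This limit exceeds $1$, so $e^{-\ell u}\le T^{-1/q}$ for large $T$. It also tends to $1$ as $d\to0$, which gives the stated exponent. □

## E Proof of Theorem 6

Put $n=KdT$.

**Step 1: Upper bound.** We combine geometric resampling with sampling proportional to reward size. Let $\tau=TK/B$. Select round $t$ with probability $b_t=\min\{1,|r_t|/\tau\}$. If it is selected, draw from $\pi_t$ until $I_t$ appears, let $G_t$ be the number of draws, and set $X_t=r_tG_t/b_t$. Otherwise set $X_t=0$. Return $\hat V=(TK)^{-1}\sum_tX_t$.

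Given $I_t=i$, the waiting time has mean $1/\pi_t(i)$ and second moment at most $2/\pi_t(i)^2$. So $X_t$ has conditional mean $\sum_i\mu_{t,i}$ given the past, and the expected number of draws is at most $TK/\tau=B$. Moreover,
$$\mathbb E|X_t|^p\mathbf 1\{|r_t|>\tau\}\le2Kd^{1-p},\qquad\mathbb EX_t^2\mathbf 1\{|r_t|\le\tau\}\le2K\tau/d.$$

Center both parts at their conditional means. By Lemma 10, the first contributes at most $Cn^{-1/q}$ to the risk. By orthogonality, the second contributes at most $\sqrt{2/(dB)}$. The estimator $\hat V=0$ supplies the bound $1$.

**Step 2: Lower bound.** Let $\eta=\min\{1/2,(144dB)^{-1/2}\}$. For $i<K$, draw independent signs $Y_{t,i}$ with mean $\eta$. Under hypothesis $\theta=\pm1$, arm $i<K$ pays $\theta Y_{t,i}$ and has propensity
$$\pi_t(i)=\frac{2d}{1+\eta Y_{t,i}}\in[d,4d].$$
Arm $K$ pays $0$ and takes the remaining probability, which is at least $1/2$.

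Reveal all $Y_{t,i}$ with $i\ne I_t$. For $i<K$ and either sign $y$, conditionally on the other signs,
$$\mathbb P(I_t=i,\ Y_{t,i}=y)=\frac{1+\eta y}2\cdot\frac{2d}{1+\eta y}=d.$$
The reward of a logged arm $i<K$ is thus a fair sign, so the augmented log has the same law under both hypotheses.

Given this log, each hypothesis determines $\pi_t$. The two candidates coincide if $I_t=K$. Otherwise they differ only in coordinates $I_t$ and $K$, by $4d\eta/(1-\eta^2)\le6d\eta$. Bounding the Kullback–Leibler divergence by $\chi^2$, each draw contributes at most
$$36d^2\eta^2(1/d+2)\le72d\eta^2.$$
By the chain rule for adaptively stopped sampling, the total divergence is at most $72d\eta^2B\le1/2$. Hence $\mathrm{TV}(P_+,P_-)\le1/2$.

The value $V$ has mean $\theta\eta(K-1)/K$ and standard deviation at most $(TK)^{-1/2}\le n^{-1/q}$. Lemma 9 gives $R_B^{\rm seq}\ge\eta/4-n^{-1/q}$, and Lemma 12 gives $R_B^{\rm seq}\ge n^{-1/q}/12$. Together these yield
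$$R_B^{\rm seq}\ge\max\{\eta/52,\ n^{-1/q}/12\},$$
which completes the proof. □
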